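# On the Memory Needed for Detection With Partial Information in the Gaussian Setup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a receiver must remember about a random Gaussian codebook in order to decode it with error probability $\epsilon$ in colored Gaussian noise, when its partial information may be any function of the whole codebook. For $L$ codewords of $N$ i.i.d. blocks each, we find the least codebook-dependent memory up to a factor $1+o(1)$ as $\epsilon\to0$, provided that $N/\log(L/\epsilon)\to\infty$. Here $L$ may be fixed or growing, and the lower bound holds for every $N$. The answer has three regimes, which correspond to the sphere-packing, straight-line and expurgated regimes of channel coding. Under the same conditions, applying a keyed hash to each codeword separately is asymptotically optimal in the first two regimes but not in the third. For two codewords it needs $2+s$ times the optimal memory, where $s$ is the largest signal-to-noise ratio of any direction. For two codewords we also find the exact error exponent at every positive memory rate per block.

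## I. Introduction

Özyeşil, Mıhçak and Altuğ [1] proposed a model of communication in which the receiver holds only a reduced version of the transmitter's codebook. In their Gaussian instance the receiver keeps $Tx_i$ for each codeword $x_i$, and they find matrices $T$ that minimize an expected Chernoff bound. They give two motivations: the receiver may have too little memory for the codebook, or it may be an untrusted party that should learn little about it.

Both motivations raise a question that the number of rows of $T$ does not settle. *How many bits must the receiver keep about the codebook in order to decode with a prescribed error probability?* The party that prepares the partial information knows all the codewords, so it need not treat them one at a time. We therefore allow an arbitrary function of the entire codebook.

The closest earlier work concerns identification from separately compressed entries. Tuncel [2] and Westover and O'Sullivan [3] studied the tradeoff between storage and the number of entries when the error is only required to vanish. For finite alphabets, Dasarathy and Draper [4], [5] gave lower and upper bounds on the error exponent. Merhav [6] improved the lower bound with an analysis that is tight for his ensemble of quantizers. Joint storage is standard for noiseless retrieval [7]. It has recently been analyzed for linear associative memories [8], and for Gaussian identification at a fixed success probability [9]. We know of no earlier determination of the tradeoff between memory and error exponent over all joint summaries.

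Our contributions are the following.

- We determine the least memory to first order as $\epsilon\to0$, for any number $L$ of codewords, in the wideband regime $N/\log(L/\epsilon)\to\infty$ (Theorem III.1). The lower bound needs no condition on $N$, and it also bounds the mutual information leaked about the codebook.
- In the same regime we solve the problem for separate keyed hashing (Theorem III.2). For $\epsilon=L^{-a}$, joint storage gives a first-order saving exactly when $a>2/s$.
- In the binary setting of [1], with arbitrary positive definite covariances, we find the optimal error exponent when the memory grows linearly with $N$ (Theorem IV.1).

The optimal receivers still apply a linear transform to their observation. The memory, however, is spent on *naming the transform*, which is chosen from a public list to fit the codebook. The transformed codewords then cost almost nothing to describe.

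Several ingredients are borrowed. Transforms adapted to the codewords are mentioned in [1, Remark IV.1], without a charge for describing them. Storing the index of an unusually large Gaussian projection is familiar from distributed inference [10], [11], and related filters are used in near-neighbor search [12]. Our main converse is modeled on the Elias and straight-line bounds [13], with the noise variance split in two instead of the block length.

Sec. II states the problem. Sec. III treats any number of codewords, and Sec. IV treats two codewords at all memory rates. Sec. V evaluates the formulas and Sec. VI concludes. The proofs are in the appendices.

## II. Notation and Problem Statement

### A. Notation

Logarithms are natural, memory is measured in nats, and $u^+=\max(u,0)$. We write $Q$ for the standard normal tail, $D(\cdot\|\cdot)$ for relative entropy, and $\gamma$ for the standard Gaussian measure on the Euclidean space at hand. The vector $w$ always has law $\gamma$ and is independent of everything else. For a set $A$ and $r>0$, $A^r$ is the set of points at distance less than $r$ from $A$.

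### B. Problem Statement

Fix positive definite $n\times n$ matrices $\Sigma_x$ and $\Sigma_e$. The codewords $x_0,\dots,x_{L-1}$, $L\ge2$, are independent, and each consists of $N$ independent $\mathcal N(0,\Sigma_x)$ blocks. A uniformly distributed message $i$ is sent, and the receiver observes $y=x_i+e$, where $e$ consists of $N$ independent $\mathcal N(0,\Sigma_e)$ blocks. The codebook, the message and the noise are independent.

Let $s_1\ge\dots\ge s_n>0$ be the eigenvalues of $\Sigma_e^{-1}\Sigma_x$, and put $\sigma^2=1/s_1$. An invertible linear map of each block takes $\Sigma_x$ to the identity and $\Sigma_e$ to $\operatorname{diag}(1/s_j)$. After this map, we call the $N$ coordinates with index $j$ the $j$-th *mode*.

**Definition II.1.** A scheme with memory $K$ consists of a summary
$$z=f(x_0,\dots,x_{L-1},\omega)\in\{1,\dots,\lfloor e^K\rfloor\}$$
and a decoder that estimates $i$ from $(y,z,\omega)$. Here $\omega$ is public randomness, independent of the codebook, the message and the noise. The error probability $P_e$ is averaged over all of these. We write $K^*(L,\epsilon,N)$ for the infimum of the memories of schemes with $P_e\le\epsilon$.

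**Definition II.2.** A scheme is *separate* if $z=(z_0,\dots,z_{L-1})$, where $z_i=f(x_i,\omega_i)\in\{1,\dots,M\}$ and the $\omega_i$ are i.i.d. public keys. Its memory is $L\log M$. The corresponding infimum is $K_{\rm sep}(L,\epsilon,N)$.

**Remark II.1.** Only information that depends on the codebook is counted. The public maps are free, as are the matrix $T$ in [1] and the quantizer in [6], and we impose no computational limit. In Definition II.1, $\omega$ can be fixed at its best value, so randomness is only a convenience there.

## III. Optimal Memory for Any Number of Codewords

Throughout, let
$$\ell=\log L,\qquad E=\log(1/\epsilon),\qquad H=\ell+E .$$
Asymptotic statements in this section refer to an arbitrary sequence of triples $(L,\epsilon,N)$ with $\epsilon\to0$, the covariances being fixed.

**Definition III.1.** Let
$$
\Psi(\ell,E)=
\begin{cases}
\big(\sqrt{(1+\sigma^2)\ell}+\sigma\sqrt E\big)^2, & E\le \dfrac{\sigma^2}{1+\sigma^2}\,\ell,\\[2mm]
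(1+2\sigma^2)(\ell+E), & \dfrac{\sigma^2}{1+\sigma^2}\,\ell\le E\le 2\sigma^2\ell,\\[2mm]
\big(\sqrt{\ell}+\sigma\sqrt{2E}\big)^2, & E\ge2\sigma^2\ell .
\end{cases}
\tag{3.1}
$$
Let $\Psi_{\rm sep}$ be the function obtained by using the second expression in the third regime as well.

Both functions are continuous, homogeneous of degree one, and bounded above and below by positive multiples of $H$. Moreover,
$$
\Psi=\max_{0\le v\le\sigma^2}\psi(v)^2,\qquad \psi(v)=\sqrt{(1+v)\ell}+\sqrt{(2\sigma^2-v)E},
\tag{3.2}
$$
because $\psi$ is concave and is stationary at $1+v=(1+2\sigma^2)\ell/H$.

The lower bound rests on a dimension-free geometric fact. For any decoder and most messages, the set of inputs that are reliably decoded to that message has small Gaussian measure.

**Proposition III.1.** Let $B_0,\dots,B_{L-1}$ be disjoint Borel subsets of a Euclidean space, and let
$$A_i=\{a:\ \Pr(a+\sigma w\notin B_i)\le\eta\}. \tag{3.3}$$
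Let $0<v<\sigma^2$ and let $J\ge2$ be an integer. Suppose that $\theta>1$ and $q_1,q_2>0$ satisfy $Q(\theta)\ge J^2/L$ and $Q(q_1)Q(q_2)\ge2\eta$. Then $\gamma(A_i)\le Q(t)$ for all but at most $L/J$ indices $i$, where
$$t=\theta\sqrt{1+v}+q_1\sqrt v+q_2\sqrt{2(1-1/J)(\sigma^2-v)}-1. \tag{3.4}$$

*Proof:* See Appendix I.

A good summary must select a decoder whose small sets $A_i$ contain the actual codewords, and this takes information.

**Proposition III.2.** With no condition on $N$, every scheme with $P_e\le\epsilon$ satisfies
$$K\ \ge\ I(x_0,\dots,x_{L-1};z,\omega)\ \ge\ (1-o(1))(L-1)\Psi(\ell,E).$$

*Proof:* See Appendix II.

For the upper bound, the summary names one public unit vector per codeword. This vector has a large inner product with its own codeword, and it is screened so that it has no unusually large inner product with any other. The screening is the only step that looks at the codewords jointly. For fixed $L$, a simplex construction saves one of the $L$ vectors.

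**Proposition III.3.** If $N/H\to\infty$, then
$$K^*\le(1+o(1))(L-1)\Psi(\ell,E),\qquad K_{\rm sep}\le(1+o(1))L\,\Psi_{\rm sep}(\ell,E).$$

*Proof:* See Appendix III.

**Theorem III.1.** If $\epsilon\to0$ and $N/\log(L/\epsilon)\to\infty$, then
$$K^*(L,\epsilon,N)=(1+o(1))\,(L-1)\,\Psi\big(\log L,\log(1/\epsilon)\big).$$
The least mutual information between the codebook and $(z,\omega)$, over schemes with $P_e\le\epsilon$, has the same asymptotic value.

*Proof:* Proposition III.2 bounds both quantities from below. Proposition III.3 bounds the memory, and hence the mutual information, from above. ∎

**Theorem III.2.** Under the same conditions,
$$K_{\rm sep}(L,\epsilon,N)=(1+o(1))\,L\,\Psi_{\rm sep}\big(\log L,\log(1/\epsilon)\big).$$

*Proof:* See Appendix IV.

**Remark III.1.** We have $\Psi_{\rm sep}-\Psi=\big((\sqrt E-\sigma\sqrt{2\ell})^+\big)^2$. Thus, for $\epsilon=L^{-a}$ and $L\to\infty$, separate hashing is first-order optimal if and only if $a\le2/s_1$. For fixed $L$,
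$$\frac{K_{\rm sep}}{K^*}\to\frac{L}{L-1}\Big(1+\frac{s_1}2\Big).$$
At the other extreme, $E/\ell\to0$, both theorems give $(1+1/s_1)\log L$ nats per codeword. This endpoint is the familiar low-rate slope of the Gaussian capacity–storage tradeoff; cf. [2], [3].

**Remark III.2.** For $L=2$ and $N\ge m$, the optimal $m$-row transform of [1] stores $2m$ real numbers and guarantees $P_e\le\frac12(1+s_1/2)^{-m/2}$. When $m\to\infty$ and $N/m\to\infty$, Theorem III.1 gives the same guarantee with $(1+o(1))\,m\log(1+s_1/2)/s_1$ nats. At every signal-to-noise ratio, this is less than a quarter of a nat for each of those real numbers.

## IV. Optimal Error Exponent for Two Codewords

Only the strongest mode matters in Sec. III, because it offers many more dimensions than the memory can exploit. When the memory is proportional to $N$, the other modes enter as well.

**Theorem IV.1.** Let $L=2$ and $R>0$, and let $P_e^*(N)$ be the infimum of $P_e$ over schemes with memory $NR$. Put $a_j=s_j/2$, and let $\lambda\in(0,a_1)$ be the unique solution of
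$$R=\frac12\sum_{j=1}^n\Big(\log\frac{1+1/\lambda}{1+1/a_j}\Big)^+ . \tag{4.1}$$
Then
$$\lim_{N\to\infty}-\frac1N\log P_e^*(N)=\mathcal E(R):=\frac12\sum_{j=1}^n\Big(\log\frac{1+a_j}{1+\lambda}\Big)^+ . \tag{4.2}$$

*Proof:* See Appendix V.

**Remark IV.1.** For $n=1$ the exponent is $\frac12\log\big(1+\frac{s_1}2(1-e^{-2R})\big)$. Limited memory therefore reduces the useful signal power, but it adds no quantization term to the noise.

**Remark IV.2.** The slope of $\mathcal E$ at $R=0$ is $s_1/2$, in agreement with Theorem III.1. As $R\to\infty$, $\mathcal E(R)$ tends to $\frac12\log\det(I+\frac12\Sigma_e^{-1}\Sigma_x)$, the exponent of the bound in [1] for an invertible transform.

## V. Numerical Results

*Memory vs. reliability:* The table evaluates Theorems III.1 and III.2 for $\epsilon=L^{-a}$ and $L\to\infty$. Memory is given in units of $L\log L$.

| | $a\downarrow0$ | $a=1$ | $a=5$ | $a=20$ |
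|---|---|---|---|---|
| $s_1=1$, joint | 2 | 6 | 17.32 | 53.65 |
| $s_1=1$, separate | 2 | 6 | 18 | 63 |
| $s_1=10$, joint | 1.1 | 2.09 | 4 | 9 |
| $s_1=10$, separate | 1.1 | 2.4 | 7.2 | 25.2 |

As $s_1\to\infty$, the joint value tends to $1$ and the separate value tends to $1+a$. Separate hashes must be long enough to make collisions rare, whereas a joint summary can detect collisions and avoid them.

*Exponent vs. memory rate:* Take $L=2$, $n=1$ and $s_1=10$. One bit per dimension, shared by the two codewords, gives $\mathcal E=0.779$. Complete knowledge of the codebook gives $0.896$.

## VI. Conclusions

In the wideband regime, the first-order memory needed to decode a random Gaussian codebook is given by (3.1), however fast the error probability tends to zero. Separate hashing is optimal down to error probability about $L^{-2/s_1}$. Below that level it pays to summarize the codebook as a whole. For two codewords, the exponent is determined at every memory rate.

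For $L\ge3$ and $N$ comparable to $\log(L/\epsilon)$, Proposition III.2 remains valid, but we do not claim that it is tight. Our schemes also search long public lists, and we have not addressed efficient constructions.

## Appendix I. Proof of Proposition III.1

We use two classical theorems.

*Gaussian isoperimetry* [14]. If $\gamma(A)=Q(t)$, then $\gamma(A^r)\ge Q(t-r)$ for all $r>0$.

*Borell's theorem* [15], [16]. Let $x\sim\gamma$ and $y=x+\sqrt v\,w$ with $v>0$. Among Borel sets $A,C$ with prescribed $\Pr(x\in A)$ and $\Pr(y\in C)$, the probability $\Pr(x\in A,\,y\in C)$ is maximized by half-spaces with the same normal direction.

We also use two elementary facts.

**(F1)** Suppose that $B,B'$ are disjoint, $\Pr(a+\tau w\notin B)\le Q(q)$ and $\Pr(a'+\tau w\notin B')\le Q(q)$. Then $\|a-a'\|\ge2\tau q$. Indeed, the best equal-prior test between the two laws has error $Q(\|a-a'\|/(2\tau))$.

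**(F2)** If $a_1,\dots,a_J$ are pairwise at least $\Delta$ apart, then for every point $p$,
$$\sum_i\|a_i-p\|^2\ge\frac1J\sum_{i<j}\|a_i-a_j\|^2\ge\frac{(J-1)\Delta^2}2 .$$

**Lemma A.1.** Let $x,y,v$ be as in Borell's theorem, and let $\theta>1$, $q\ge0$ and $\gamma(A)>0$. If $\Pr(y\in C)\le Q(\theta)$ and $\Pr(y\notin C\mid x\in A)\le Q(q)/2$, then
$$\gamma(A)\le Q\big(\theta\sqrt{1+v}+q\sqrt v-1\big).$$

*Proof:* Write $\gamma(A)=Q(u)$, and let $\xi,\xi'$ be independent standard normal variables. Borell's theorem gives
$$\tfrac12Q(q)\ge\Pr\big(\xi+\sqrt v\,\xi'<\theta\sqrt{1+v}\ \big|\ \xi\ge u\big).$$
By log-concavity of $Q$, we have $\Pr(\xi>u^++1\mid\xi\ge u)\le2Q(1)<1/2$. The right side of the display is therefore at least
$$\tfrac12\,Q\Big(\frac{u^++1-\theta\sqrt{1+v}}{\sqrt v}\Big).$$
Hence $u^+\ge\theta\sqrt{1+v}+q\sqrt v-1$. This number is positive, so $u=u^+$. ∎

To prove the proposition, split the noise into independent parts with variances $v$ and $\tau^2=\sigma^2-v$. Define
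$$A_i'=\{a:\Pr(a+\tau w\notin B_i)\le Q(q_2)\},\qquad r=q_2\tau\sqrt{2(1-1/J)},\qquad C_i=(A_i')^r .$$

By (F1), the sets $A_i'$ are pairwise at least $\Delta=2\tau q_2$ apart. Since $Jr^2=(J-1)\Delta^2/2$, (F2) shows that no point belongs to $J$ of the sets $C_i$. With $y=x+\sqrt v\,w$, it follows that $\sum_i\Pr(y\in C_i)\le J$. So all but at most $L/J$ indices satisfy
$$\Pr(y\in C_i)\le J^2/L\le Q(\theta).$$
Fix such an index for which $A_i$ is nonempty.

For $a\in A_i$, Markov's inequality applied to the first part of the noise gives
$$\Pr(a+\sqrt v\,w\notin A_i')\le\eta/Q(q_2)\le Q(q_1)/2 .$$
If $\|b\|<r$, then $a+\sqrt v\,w\in A_i'$ implies $a+b+\sqrt v\,w\in C_i$. Consequently
$$\Pr(y\notin C_i\mid x\in A_i^r)\le Q(q_1)/2 .$$
Lemma A.1 now gives $\gamma(A_i^r)\le Q(t-r)$, with $t$ as in (3.4). Isoperimetry yields $\gamma(A_i)\le Q(t)$. ∎

## Appendix II. Proof of Proposition III.2

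Normalize the codewords to have law $\gamma$. The noise covariance is then at least $\sigma^2I$. Replacing the noise by $\sigma w$ cannot increase the optimal error, since the receiver could add the missing noise itself. We thus assume that $y=x_i+\sigma w$ and that the decoder is a deterministic MAP rule.

Let $Z=(z,\omega)$, and let $\mathcal I$ be its mutual information with the codebook. Since $\omega$ is independent of the codebook, $\mathcal I\le K$. Let $\mu_i$ be the conditional law of $x_i$ given $Z$. Independence of the codewords gives
$$\mathcal I\ge\sum_iI(x_i;Z)=\mathbb E\sum_iD(\mu_i\|\gamma). \tag{II.1}$$
Given $Z$, let $B_i$ be the decision regions, and define $A_i$ by (3.3) with $\eta=E\epsilon$. Note that $\log(1/\eta)\sim E$. Since $P_e\le\epsilon$, Markov's inequality gives
$$\mathbb E\sum_i\mu_i(A_i^c)\le L/E. \tag{II.2}$$
By passing to subsequences, it suffices to treat two cases.

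*Case 1: $L\to\infty$.* Fix $v\in(0,\sigma^2)$ and put $\kappa=v/(2\sigma^2-v)\in(0,1)$. Choose
$$J=\lceil\ell\rceil,\qquad Q(\theta)=J^2/L,\qquad Q(q_1)=(2\eta)^\kappa,\qquad Q(q_2)=(2\eta)^{1-\kappa}.$$
The hypotheses of Proposition III.1 eventually hold. We have $\theta\sim\sqrt{2\ell}$, $q_1\sim\sqrt{2\kappa E}$ and $q_2\sim\sqrt{2(1-\kappa)E}$. Substitution in (3.4) gives $t^2/2\sim\psi(v)^2$.

Data processing gives $D(\mu\|\gamma)\ge\mu(A)\log(1/\gamma(A))-\log2$. We apply this to the indices with $\gamma(A_i)\le Q(t)\le e^{-t^2/2}$, and use $D\ge0$ for the others. By (II.1) and (II.2),
$$\mathcal I\ge L\Big[\Big(1-\frac1E-\frac1J\Big)\frac{t^2}2-\log2\Big]=(1-o(1))L\,\psi(v)^2 .$$
The functions $\psi/\sqrt H$ are equicontinuous on $[0,\sigma^2]$. Taking $v$ in an arbitrarily fine finite grid and using (3.2) proves the claim.

*Case 2: $L$ is constant.* Talagrand's inequality [17] states that any law $\mu$ admits a coupling $x'\sim\mu$, $g\sim\gamma$ with $\mathbb E\|x'-g\|^2\le2D(\mu\|\gamma)$. For a fixed value of $Z$, glue these couplings for $\mu_0,\dots,\mu_{L-1}$ along a single $g$.

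With probability at least $1-\sum_i\mu_i(A_i^c)$, each $x_i'$ lies in $A_i$. On this event, (F1) shows that the $x_i'$ are pairwise at least $2\sigma q$ apart, where $Q(q)=\eta$. Applying (F2) with $p=g$ gives
$$2\sum_iD(\mu_i\|\gamma)\ge\Big(1-\sum_i\mu_i(A_i^c)\Big)\,2(L-1)\sigma^2q^2 .$$
Averaging over $Z$ yields $\mathcal I\ge(1-L/E)(L-1)\sigma^2q^2$. In this case $\sigma^2q^2\sim2\sigma^2E\sim\Psi$, which completes the proof. ∎

## Appendix III. Proof of Proposition III.3

We use only the first mode. Thus $x_i\sim\gamma$ on $\mathbb R^N$ and $y=x_i+\sigma w$. Call a probability *negligible* if, for every fixed $C$, it is eventually at most $e^{-CH}$. Such a probability is $o(\epsilon)$ even after multiplication by $L^2$.

For $u$ uniform on the unit sphere of $\mathbb R^d$, we use the standard cap bound [18]
$$\Pr(|\langle u,a\rangle|>r)\le2\exp\big(-dr^2/(2\|a\|^2)\big). \tag{III.1}$$

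### A. Selecting the transform

Let $g_0,\dots,g_{L-1}$ be independent with law $\gamma$, and let $t$ be of order $\sqrt H$. Put $\delta=(H/N)^{1/4}$, so that $\delta\to0$ and $N\delta^2/H\to\infty$. Let $\mathcal G$ be the event that
$$\big|\|g_j\|/\sqrt N-1\big|\le\delta\quad\text{and}\quad|\langle g_j,g_k\rangle|\le\delta\sqrt N\|g_j\|\qquad\text{for all }j\ne k.$$
By the usual normal and chi-square tail bounds, $\mathcal G$ fails with negligible probability.

Call a unit vector $u$ *aligned* for $j$ if $\sqrt N\langle u,g_j\rangle/\|g_j\|\in[t,t+1]$. Call it *clean* for $j$ if, in addition, $|\langle u,g_k\rangle|\le b$ for all $k\ne j$, where
$$b=\delta(t+1)+(1+\delta)\sqrt{\frac{2N\log(4L)}{N-1}}=\sqrt{2\ell}+o(\sqrt H).$$

A coordinate of a uniform unit vector, multiplied by $\sqrt N$, has density $c_N(1-r^2/N)^{(N-3)/2}$ at $r$, where $c_N\to(2\pi)^{-1/2}$. Hence the aligned set has spherical measure $p=\exp(-t^2/2+o(H))$.

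A uniform aligned vector has the form $c\,g_j/\|g_j\|+\sqrt{1-c^2}\,u'$. Here $0\le c\le(t+1)/\sqrt N$, and $u'$ is uniform on the unit sphere of $g_j^\perp$. On $\mathcal G$, its inner product with $g_k$ has absolute value at most $\delta(t+1)+|\langle u',g_k\rangle|$. By (III.1), this exceeds $b$ with probability at most $1/(2L)$. So on $\mathcal G$ at least half of the aligned set is clean.

For each $j$, let $\omega_j$ be an independent list of $M=\lceil2H^2/p\rceil$ independent uniform unit vectors. Let $u_j$ be the first clean vector in the list, or the first vector if none is clean. Naming $u_j$ costs
$$\log M=t^2/2+o(H) \tag{III.2}$$
nats. On $\mathcal G$, a given search fails with probability at most $e^{-H^2}$.

For comparison, let $\tilde u_j$ be uniform on the aligned set for $j$, independently over $j$ given the $g$'s. The pairs $(g_j,\tilde u_j)$ are i.i.d., and $\tilde u_j$ is uniform on the sphere. Given the $g$'s, the searches are independent, and a successful search returns a uniform clean vector. This gives the following rule.

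**(C)** Consider an event determined by the $g$'s, $w$, and two vectors $u_j,u_k$. The probability that it occurs together with $\mathcal G$ and successful searches is at most four times the probability of the same event for $\tilde u_j,\tilde u_k$.

By (C) and (III.1), the event $|\langle u_j,u_k\rangle|>\delta$ has negligible probability for $j\ne k$. Let $\mathcal S$ be the event that $\mathcal G$ holds, all searches succeed, and none of these last events occurs. Its complement has negligible probability. On $\mathcal S$, uniformly over $j\ne k$,
$$\langle u_j,g_j\rangle=t+o(\sqrt H),\qquad|\langle u_j,g_k\rangle|\le b,\qquad|\langle u_j,u_k\rangle|\le\delta. \tag{III.3}$$

### B. A scheme with memory $(1+o(1))L\Psi$

**Lemma A.2.** Let $\ell,E>0$. If $\xi^2+\alpha^2+\beta^2\le2(\ell+E)$ and $\alpha\le\sqrt{2E}$, then
$$\xi+\sigma(\alpha+\beta)\le\sqrt{2\Psi_{\rm sep}(\ell,E)}.$$
If also $\xi\le\sqrt{2\ell}$, the same bound holds with $\Psi$ in place of $\Psi_{\rm sep}$.

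*Proof:* The Cauchy–Schwarz inequality always gives the bound $\sqrt{2(1+2\sigma^2)(\ell+E)}$.

In the first regime of (3.1), let $c=\sqrt{(1+\sigma^2)E/\ell}\le\sigma$. Cauchy–Schwarz gives
$$\xi+\sigma\beta+c\alpha\le\sqrt{2(1+\sigma^2)\ell}+c\sqrt{2E},$$
and we add $(\sigma-c)\alpha\le(\sigma-c)\sqrt{2E}$.

In the third regime, let $c=\sqrt{2\sigma^2\ell/E}\le1$. Cauchy–Schwarz gives
$$c\xi+\sigma(\alpha+\beta)\le c\sqrt{2\ell}+2\sigma\sqrt E,$$
and under the extra hypothesis we add $(1-c)\xi\le(1-c)\sqrt{2\ell}$. ∎

Fix $\zeta>0$, and put $\ell'=\ell+\zeta H$ and $E'=E+\zeta H$. Run the selection with $g_j=x_j$ and
$$t=\sqrt{2\Psi(\ell',E')}+\zeta\sqrt H .$$
Store all $L$ indices. The decoder outputs an index $j$ that maximizes $\langle u_j,y\rangle$.

Suppose that $i$ is sent and $j\ne i$ is output. Put
$$\xi=\langle u_j,x_i\rangle,\qquad\alpha=-\langle u_i,w\rangle,\qquad\beta=\langle u_j,w\rangle .$$
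Then $\xi+\sigma(\alpha+\beta)\ge\langle u_i,x_i\rangle$. On $\mathcal S$, (III.3) eventually gives $\langle u_i,x_i\rangle>\sqrt{2\Psi(\ell',E')}$ and $\xi\le\sqrt{2\ell'}$. By Lemma A.2, one of the following must hold:

1. $\alpha>\sqrt{2E'}$;
2. $\xi^2+\alpha^2+\beta^2>2(1+2\zeta)H$.

The first event does not depend on $j$, and its probability is at most $e^{-E'}=\epsilon e^{-\zeta H}$.

For the second, we apply (C) while retaining the condition $|\langle u_i,u_j\rangle|\le\delta$. After the replacement, $\xi$ is standard normal, because $\tilde u_j$ is independent of $x_i$. Also $\alpha^2+\beta^2\le(1+\delta)\|\Pi w\|^2$, where $\Pi$ projects onto the span of $\tilde u_i$ and $\tilde u_j$. The variable $\|\Pi w\|^2$ has law $\chi^2_2$ and is independent of $\xi$. Thus, for each $j$, the second event occurs together with $\mathcal S$ with probability at most
$$4\Pr\Big(\chi_3^2>\frac{2(1+2\zeta)H}{1+\delta}\Big),$$
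which is eventually at most $e^{-(1+\zeta)H}=\epsilon e^{-\zeta H}/L$.

Summing over $j$ gives $P_e=o(\epsilon)$. By (III.2), the memory is $L(t^2/2+o(H))$. Since $\zeta$ is arbitrary and $\Psi$ is continuous and homogeneous, $K^*\le(1+o(1))L\Psi$. This proves the first assertion when $L\to\infty$.

### C. Constant $L$

Let $O$ be an orthogonal $L\times L$ matrix whose column $0$ has all entries $1/\sqrt L$. Let $a_i\in\mathbb R^{L-1}$ consist of the other entries of row $i$, so that $\|a_i-a_k\|=\sqrt2$ for $i\ne k$. The vectors $g_j=\sum_iO_{ij}x_i$ are independent with law $\gamma$, and
$$x_i=g_0/\sqrt L+\sum_{j\ge1}a_{ij}g_j .$$

Run the selection with $t=2\sigma\sqrt{(1+\zeta)E}$, and store only the indices of $u_1,\dots,u_{L-1}$. Let $T$ have these vectors as rows. Here $b=o(\sqrt H)$, so on $\mathcal S$ we have
$$Tx_i=t\,a_i+o(t),\qquad TT^{\mathsf T}=I+o(1).$$
The decoder chooses the point $t\,a_i$ nearest to $Ty$. On $\mathcal S$, its conditional error is at most
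$$(L-1)\,Q\Big((1-o(1))\frac{t}{\sqrt2\,\sigma}\Big)=o(\epsilon).$$
The memory is $(L-1)\big(2\sigma^2(1+\zeta)E+o(E)\big)$. Letting $\zeta\downarrow0$ proves the first assertion for constant $L$. The general case follows by passing to subsequences.

### D. Separate schemes

Repeat part B with $\Psi_{\rm sep}$ in place of $\Psi$, choosing the first *aligned* vector of each list. The stored index then depends only on $(x_j,\omega_j)$. Rule (C) still holds, as does (III.3) without its middle inequality. That inequality was used only to obtain $\xi\le\sqrt{2\ell'}$, which the first statement of Lemma A.2 does not require. Hence $K_{\rm sep}\le(1+o(1))L\Psi_{\rm sep}$. ∎

## Appendix IV. Proof of Theorem III.2

The upper bound is part of Proposition III.3. Along a subsequence with $E\le2\sigma^2\ell$, we have $L\to\infty$ and $\Psi_{\rm sep}=\Psi$, so Proposition III.2 gives the lower bound. Assume therefore that $E\ge2\sigma^2\ell$, and reduce to $y=x_i+\sigma w$ as in Appendix II.

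Let $Z_i=(z_i,\omega_i)$. Let $P_1$ be the law of $(Z_0,x_0+\sigma w)$, let $P_0$ be the product of its marginals, and let $\Lambda=dP_1/dP_0$. Under message $i$, the receiver's data have density $\Lambda_i=\Lambda(Z_i,y)$ with respect to the law that makes $Z_0,\dots,Z_{L-1},y$ independent. Write $\mathbb E_0$ for expectation under that law, and put
$$F_y(u)=P_0(\Lambda>u\mid y),\qquad\phi(p)=Lp-1+(1-p)^L .$$
The $\Lambda_i$ are i.i.d. given $y$, so the MAP error equals
$$\frac1L\mathbb E_0\Big[\sum_i\Lambda_i-\max_i\Lambda_i\Big]=\frac1L\int_0^\infty\mathbb E_0\,\phi(F_y(u))\,du. \tag{IV.1}$$
The function $\phi$ is nonnegative, increasing and convex on $[0,1]$. For $p\le1/L$, Bonferroni's inequality gives
$$\phi(p)\ge\binom L2p^2-\binom L3p^3\ge\frac{L^2p^2}6 .$$

Set
$$\alpha=7\exp\Big(-\frac{\sigma^2H}{1+2\sigma^2}\Big),\qquad\beta=\exp\Big(-\frac{(1+\sigma^2)H}{1+2\sigma^2}\Big).$$
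Then $L\alpha\beta=7\epsilon$. Also $\beta\le1/L$, because $H\ge(1+2\sigma^2)\ell$. Restricting (IV.1) to $u\le\alpha/\beta$ and applying Jensen's inequality gives
$$\epsilon\ge\frac{\alpha}{L\beta}\,\phi\Big(\frac\beta\alpha\,\mathbb E_0\min(\Lambda,\alpha/\beta)\Big).$$
If the expectation were at least $\alpha$, the right side would be at least $L\alpha\beta/6>\epsilon$. Hence
$$\mathbb E_0\min(\Lambda,\alpha/\beta)=P_1(\Lambda\le\alpha/\beta)+\frac\alpha\beta P_0(\Lambda>\alpha/\beta)<\alpha. \tag{IV.2}$$

For each value of $Z_0$, define
$$A=\{x:f(x,\omega_0)=z_0\},\qquad C=\{y:\Lambda(Z_0,y)>\alpha/\beta\}.$$
Let $x\sim\gamma$ and $y=x+\sigma w$ be a fresh pair. Over the choice of $Z_0$, each of the inequalities
$$\Pr(y\notin C\mid x\in A)\le4\alpha,\qquad\Pr(y\in C)\le4\beta,\qquad\gamma(A)\ge\frac1{4M}$$
fails with probability at most $1/4$. For the first two, this follows from (IV.2) and Markov's inequality. For the third, it holds because there are at most $M$ cells for each key. So some value of $Z_0$ satisfies all three.

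Apply Lemma A.1 with $v=\sigma^2$, $Q(\theta)=4\beta$ and $Q(q)=8\alpha$. Its hypotheses eventually hold, and it gives
$$\log(4M)\ge\tfrac12\big(\theta\sqrt{1+\sigma^2}+\sigma q-1\big)^2=(1-o(1))(1+2\sigma^2)H .$$
This is the required lower bound. ∎

## Appendix V. Proof of Theorem IV.1

Rescale the modes so that the noise has law $\gamma$. The vectors $c=(x_0+x_1)/2$ and $h=(x_0-x_1)/2$ are independent, and their coordinates in mode $j$ have variance $a_j$.

Let $m$ be the number of modes with $a_j>\lambda$. For $j\le m$, put
$$R_j=\frac12\log\frac{1+1/\lambda}{1+1/a_j},\qquad\tau_j=\lambda e^{2R_j}=\frac{a_j(1+\lambda)}{1+a_j}.$$
Then $\sum_{j\le m}R_j=R$, and direct calculation gives
$$1+a_j(1-e^{-2R_j})=\frac{a_j}{\tau_j}=\frac{1+a_j}{1+\lambda},\qquad1-\frac{\tau_j}{a_j}=\tau_j-\lambda. \tag{V.1}$$

*Achievability.* By the sphere-covering theorem [19], there is a set of $e^{NR_j+o(N)}$ unit vectors in $\mathbb R^N$ such that every $a\in\mathbb R^N$ satisfies $\langle u,a\rangle\ge\sqrt{1-e^{-2R_j}}\,\|a\|$ for some member $u$. For each $j\le m$, choose such a member $u_j$ for the part $h^{(j)}$ of $h$ in mode $j$. Let $T$ be the matrix whose $j$-th row is $u_j$, placed on mode $j$. Its rows are orthonormal, and
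$$\|Th\|^2\ge\sum_{j\le m}(1-e^{-2R_j})\|h^{(j)}\|^2 .$$

We have $\|x_0\|,\|x_1\|\le N$ except with probability $e^{-\Omega(N^2)}$. In that case, store $T$ together with $Tx_0$ and $Tx_1$ rounded to integer coordinates. The rounded vectors cost $O(\log N)$ nats, so the total memory is $NR+o(N)$.

The decoder chooses the rounded vector nearest to $Ty$. If $\|Th\|>\sqrt m$, its conditional error is at most $Q(\|Th\|-\sqrt m)$. So for every $\zeta\in(0,1)$ the conditional error is at most $C\exp(-(1-\zeta)\|Th\|^2/2)$, where $C$ depends only on $\zeta$ and $m$. Taking expectations,
$$P_e\le C\prod_{j\le m}\big(1+(1-\zeta)a_j(1-e^{-2R_j})\big)^{-N/2}+e^{-\Omega(N^2)} .$$
Letting $\zeta\downarrow0$ and using (V.1) gives the exponent $\mathcal E(R)$. Since $\mathcal E$ is continuous, the $o(N)$ excess memory is removed by starting from a slightly smaller rate.

*Converse.* Let $P$ be the law of $h$. Let $P_\tau$ and $P_\lambda$ be obtained from $P$ by changing the variance in each mode $j\le m$ to $\tau_j$ and to $\lambda$, respectively. With $V=\sum_{j\le m}(\tau_j-\lambda)$, the definition of $\tau_j$ and (V.1) give
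$$D(P_\tau\|P_\lambda)=N\Big(\frac V{2\lambda}-R\Big),\qquad D(P_\tau\|P)=N\Big(\mathcal E(R)-\frac V2\Big). \tag{V.2}$$

Take any scheme with memory $NR$, and fix $c$ and $\omega$. Let $\zeta>0$ and $q=\sqrt{N(V+\zeta)}$. Let $G$ be the set of $h$ for which both messages have conditional error at most $Q(q)$. Let $G_z$ be the part of $G$ on which the summary equals $z$.

If $h,h'\in G_z$, the same decoder reliably assigns the input $c+h$ to message $0$ and the input $c-h'$ to message $1$. By (F1), $\|h+h'\|\ge2q$. So the neighborhood $G_z^q$ is disjoint from its reflection in the origin, and therefore $P_\lambda(G_z^q)\le1/2$.

All variances of $P_\lambda$ are at most $\lambda$, so $P_\lambda$ is the image of $\gamma$ under a $\sqrt\lambda$-Lipschitz linear map. Isoperimetry then gives $P_\lambda(G_z)\le Q(q/\sqrt\lambda)$. Summing over $z$ and using (V.2),
$$P_\lambda(G)\le e^{NR-q^2/(2\lambda)}=\exp\Big(-D(P_\tau\|P_\lambda)-\frac{N\zeta}{2\lambda}\Big). \tag{V.3}$$

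By the law of large numbers, there is a set $\mathcal T$ with $P_\tau(\mathcal T)\to1$ on which $\log(dP_\tau/dP_\lambda)$ and $\log(dP_\tau/dP)$ are within $o(N)$ of their means (V.2). This set does not depend on $c$, $\omega$ or the scheme. By (V.3), $P_\tau(G\cap\mathcal T)\to0$. Hence
$$P(G^c)\ge e^{-D(P_\tau\|P)-o(N)}P_\tau(\mathcal T\setminus G)=e^{-N(\mathcal E(R)-V/2)-o(N)},$$
uniformly in $c$, $\omega$ and the scheme.

On $G^c$, the conditional error averaged over the two messages is at least $Q(q)/2=e^{-N(V+\zeta)/2-o(N)}$. Therefore $P_e\ge e^{-N(\mathcal E(R)+\zeta/2)-o(N)}$. Letting $\zeta\downarrow0$ completes the proof. ∎
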